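\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{sassumption}{Standing assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}

\title{Convergence Rates for the Nash Equilibrium with Inertia\\ in Cycle-Free Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a population game with switching costs, an inertial Nash equilibrium is a distribution at which no change of action is worth its price. Gentile, Paccagnan, Ogunsula and Lygeros proved that a better-response algorithm with small steps converges to such an equilibrium when the costs are positive and the utilities are separable, non-increasing and Lipschitz. They left the rate open. We consider continuous utilities, and costs with a positive sum around every cycle of actions. First, we prove convergence for small steps whenever the large finite-population versions of the game, with slightly reduced costs, have no improvement cycle. This condition is necessary and sufficient for a uniform bound on the total switched mass that is robust to the costs. Second, for separable Lipschitz utilities, monotone or not, we find the exact worst-case threshold on the step size. Third, in both settings, the number of iterations at which a mass of at least $\delta$ wishes to switch is $O(\log^{n-1}(1/\delta))$, where $n$ is the number of actions. If the limit leaves $z\ge1$ actions unused, this number is at most $(1+o(1))(\log_{1-\tau}\delta)^z/z!$, where $\tau$ is the minimum fraction of dissatisfied agents that move. The exponent and the constant $1/z!$ are optimal, already under the original assumptions.
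\end{abstract}

\section{Introduction}

Population games describe many small agents whose utilities depend on how the population is spread over a common set of actions \cite{sandholm}. In many applications a change of action has a price: a driver burns fuel to reach a better neighbourhood, and a job consumes bandwidth to reach a faster server. Gentile, Paccagnan, Ogunsula and Lygeros \cite{gpol} model this with a cost $c_{ij}$ for moving from action $i$ to action $j$. They call a distribution an \emph{inertial Nash equilibrium} if no move gains more than it costs.

Their main theorem concerns an algorithm in which dissatisfied agents move simultaneously to any actions they prefer. The algorithm converges if each utility is a non-increasing $L$-Lipschitz function of the mass on its own action, all costs are at least $c_{\min}>0$, and no action receives more than $c_{\min}/L-\varepsilon$ per iteration. It terminates if the limit uses every action. The theorem gives no rate, and finding one is posed as a problem in \cite[Sec.~VII]{gpol}. It also does not allow the utility of one action to depend on the mass on another.

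We address both points without modifying the algorithm. The analysis has two steps. We first bound the total mass that ever switches. We then show that such a bound forces a polylogarithmic count of the iterations at which many agents are dissatisfied. Since a fixed fraction of these agents moves at every iteration, one might expect geometric convergence. This turns out to be false as soon as there are three actions.

\medskip
\noindent{\bf Contributions.} For continuous utilities, and costs with a positive sum around every cycle of actions, we obtain the following.
\begin{enumerate}[i)]
\item We characterize the games in which, for small steps, the total switched mass has a uniform bound that survives small changes of the costs (Theorem~\ref{thm:char}). We call them cycle-free. They include all potential games and some games without a potential.
\item We prove convergence in cycle-free games for small steps, and in separable one-sided Lipschitz games for all steps below an explicit threshold. In both cases we give a polylogarithmic rate (Theorem~\ref{thm:main}). This contains \cite[Thm.~3]{gpol}.
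\item We show that the threshold, the exponent of the rate, and the leading constant for a single run are optimal in the worst case (Theorems~\ref{thm:step} and~\ref{thm:lower}).
\end{enumerate}

\medskip
\noindent{\bf Organization.} Section~\ref{sec:def} recalls the model and discusses related work. Section~\ref{sec:free} studies cycle-free games. Section~\ref{sec:conv} states the main theorem and its tightness, and Section~\ref{sec:ext} gives extensions. Appendix~\ref{app:pre} contains two lemmas on directed graphs, and Appendix~\ref{app:proofs} proves the theorems.

\medskip
\noindent{\bf Notation.} The unit simplex of $\R^n$, $n\ge2$, is $\Sx$. The canonical basis is $\be_1,\dots,\be_n$, and $\mathbf 1$ is the vector of ones. We write $t_+=\max\{t,0\}$ and $\partial_i=\partial/\partial x_i$. A \emph{cycle of actions} is a directed cycle through at least two distinct actions, viewed as a set of edges $(i,j)$. Logarithms without a base are natural.

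\section{Inertial Nash equilibrium: definitions and known results}
\label{sec:def}

\subsection{The equilibrium and the algorithm}

A state $x\in\Sx$ lists the masses on the actions $1,\dots,n$. A game consists of utilities $u_i:\Sx\to\R$ and costs $c_{ij}\ge0$ with $c_{ii}=0$. It is \emph{separable} if each $u_i$ depends only on $x_i$. The net gain of a move from $i$ to $j$ is
\[
g_{ij}(x)=u_j(x)-u_i(x)-c_{ij}.
\]

\begin{sassumption}
The utilities are continuous, and the costs have a positive sum around every cycle of actions.
\end{sassumption}

\begin{definition}[Envy and inertial equilibrium, \cite{gpol}]
The envy set of $i$ is $\E_i(x)=\{j: g_{ij}(x)>0\}$ if $x_i>0$, and is empty if $x_i=0$. Action $i$ is envious if $\E_i(x)\ne\emptyset$. A state with no envious action is an inertial (Nash) equilibrium.
\end{definition}

The better-response algorithm \cite[Alg.~2]{gpol} starts from any $x(0)\in\Sx$. At iteration $k$ it selects flows $f_{ij}(k)\ge0$, equal to zero unless $j\in\E_i(x(k))$. With $\fout_i=\sum_jf_{ij}$ and $\fin_j=\sum_if_{ij}$, it requires $\fout_i(k)\le x_i(k)$ and sets
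\[
x_i(k+1)=x_i(k)+\fin_i(k)-\fout_i(k).
\]

\begin{definition}[Run]
Let $\tau\in(0,1)$ and $m\in(0,1]$. An execution of the algorithm is a $(\tau,m)$-run if, for all $k$,
\[
\fout_i(k)\ge\tau x_i(k)\ \text{ for every envious } i,
\qquad
\fin_j(k)\le m\ \text{ for every } j.
\]
\end{definition}

We call $m$ the step size. The ranges of $\tau$ and $m$ lose no generality, since $\tau$ can be lowered and no inflow exceeds $1$. If $\tau\le m$, a run exists from every state: let each envious action send exactly $\tau x_i$. The result that we improve reads as follows. Our proofs do not use it.

\begin{proposition}[{\cite[Thm.~3]{gpol}}]
\label{prop:old}
Let the utilities be separable, non-increasing and $L$-Lipschitz. Let $c_{ij}\ge c_{\min}>0$ for $i\ne j$, and $m\le c_{\min}/L-\varepsilon$ with $\varepsilon>0$. Then every $(\tau,m)$-run converges to an inertial equilibrium. If the limit has no zero entry, it is reached in finitely many iterations.
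\end{proposition}

\subsection{Measuring progress}

The \emph{envious mass} $\nu(x)=\sum_{i:\,\E_i(x)\neq\emptyset}x_i$ vanishes exactly at the inertial equilibria. It counts every agent with a profitable move, however small the profit. For a run and for $\delta\in(0,1]$, define
\[
\Lambda=\sum_{k\ge0}\sum_{i,j}f_{ij}(k),
\qquad
N(\delta)=\#\{k\ge0:\nu(x(k))\ge\delta\}.
\]
We call $\Lambda$ the total switched mass. Rates are stated through $N(\delta)$, because the distance to the limit can decay arbitrarily slowly (Remark~\ref{rem:slow}). Throughout,
\[
q=1-\tau,\qquad K=\log_q\delta\le\tau^{-1}\log(1/\delta).
\]

Let $G(x)$ be the directed graph of the pairs $(i,j)$ with $i\ne j$ and $g_{ij}(x)\ge0$. The net gains around a cycle add up to minus its cost, so $G(x)$ is acyclic. The \emph{depth} $d$ of the game is the least positive integer such that no $G(x)$ has a path with more than $d$ edges. Thus $d\le n-1$. If the utilities take values in an interval of length $U$ and $c_{ij}\ge c_{\min}>0$ for $i\neq j$, then also $d\le\max\{1,U/c_{\min}\}$.

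\subsection{Related Work}

The closest work is \cite{gpol}, and all comparisons refer to its arXiv version. We know of no earlier rate for its algorithm. Ye and Yang \cite{ye} prove stability of continuous-time route adjustment with indifference thresholds. They treat a class of processes for separable costs, and a proportional switching rule for non-separable ones. Zusai \cite{zusai} studies continuous-time dynamics in stable games with random switching costs that can be arbitrarily small, so that the rest points are ordinary Nash equilibria. Here time is discrete, the costs are fixed, and the choice among profitable moves is arbitrary. The idea that costs of moving make an improving agent settle appears in Attouch and Soubeyran \cite{attouch}.

Theorem~\ref{thm:char} is a continuum counterpart of a result of Monderer and Shapley \cite{monderer}: a finite game has no improvement cycle if and only if it has a generalized ordinal potential. Similar alternatives between recurrence and smooth Lyapunov functions are known for cone fields \cite{sullivan,bernard}. Our proof smooths the classical longest-path potential with Bernstein polynomials. For separable games we use an exponential potential, a standard device in load balancing \cite{aspnes}.

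The quantity $N(\delta)$ is modelled on Chazelle's communication count for averaging systems \cite{chazelle1,chazelle2}, whose sharp order is also $\log^{n-1}(1/\delta)$. As in \cite{chazelle2}, our upper bound pays for each iteration out of concave functions of the state, and our lower bound is recursive. Those results concern positions averaged over undirected or cut-balanced graphs, which may be chosen freely. They do not cover the one-way transport of mass studied here. Moreover, our lower bound has to be generated by fixed utilities, with every envious action moving at every iteration.

\section{Cycle-free games}
\label{sec:free}

The states of a population of $M$ equal agents form the grid $\Sx_M=\{x\in\Sx: Mx\in\mathbb Z^n\}$.

\begin{definition}[Cycle-free game]
An $(M,\theta)$-move leads from $x\in\Sx_M$ to $x+(\be_j-\be_i)/M$, where $i\ne j$, $x_i>0$ and $g_{ij}(x)>-\theta$. The game is cycle-free if, for some $\theta>0$ and infinitely many $M$, no nonempty sequence of $(M,\theta)$-moves returns to its starting state.
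\end{definition}

\begin{definition}[Inertial potential]
A function $\Phi$, continuously differentiable near $\Sx$, is an inertial potential if $\partial_j\Phi(x)>\partial_i\Phi(x)$ for all $x\in\Sx$ and all edges $(i,j)$ of $G(x)$.
\end{definition}

\begin{theorem}[Characterization of cycle-free games]
\label{thm:char}
The following are equivalent.
\begin{enumerate}[(a)]
\item The game is cycle-free.
\item The game has an inertial potential.
\item There are $\theta,B>0$ and $m_0\in(0,1]$ such that $\Lambda\le B$ for all $\tau$ and all $(\tau,m_0)$-runs, even if each $c_{ij}$, $i\ne j$, is replaced by any real number in $[c_{ij}-\theta,c_{ij}+\theta]$.
\end{enumerate}
When these hold, the potential can be chosen to be a polynomial.
\end{theorem}

Condition (a) excludes only exact cycles in which one agent moves at a time. By the theorem, this already controls all small simultaneous moves. Note that necessity is asserted for the robust bound (c), and not for convergence alone.

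\begin{example}[Potential games]
Let $u=\nabla\Phi$ on $\Sx$, with $\Phi$ continuously differentiable. This covers network congestion games and all separable games. Lemma~\ref{lem:pot} gives $p\in\R^n$ with $p_j-p_i<c_{ij}$ for $i\ne j$. Hence $\Phi(x)-p^\top x$ is an inertial potential. No concavity is needed.
\end{example}

\begin{example}[Asymmetric interactions]
Let $u_i(x)=-x_i+w_i(x)$, where $\|w(x)-w(y)\|_1\le\gamma\|x-y\|_1$ and $\gamma<1/(n-1)$. The map $w$ need not be a gradient. Let $c_{ij}\ge c_{\min}$ for $i\ne j$, with $c_{\min}>0$ arbitrarily small. Take $\theta=c_{\min}/2$ and $M\ge4/c_{\min}$, so that a move from $i$ to $j$ requires $u_j-u_i>2/M$.

With $w$ frozen, the move shifts $u_i$ and $u_j$ towards each other by $1/M$ each. This lowers $|u_i-u_j|$ by $2/M$ and, by convexity, does not raise $|u_i-u_l|+|u_j-u_l|$ for any other $l$. Updating $w$ then adds at most $2(n-1)\gamma/M<2/M$ to $\sum_{a<b}|u_a-u_b|$. This sum therefore decreases at every move, and the game is cycle-free.
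\end{example}

\section{Convergence of the better-response algorithm}
\label{sec:conv}

\begin{theorem}[Convergence and rate]
\label{thm:main}
Assume one of the following.
\begin{enumerate}[(H1)]
\item The game is cycle-free and $m\le m_0$, with $m_0$ as in Theorem~\ref{thm:char}.
\item The game is separable, there are $L_i>0$ with $u_i(t)\ge u_i(s)-L_i(t-s)$ for $0\le s\le t\le1$, and
\begin{equation}
\label{eq:mstar}
m<m^\star:=\min_{\mathcal C\text{ cycle of actions}}\
\frac{\sum_{(i,j)\in\mathcal C}c_{ij}}{\sum_{(i,j)\in\mathcal C}L_j}.
\end{equation}
\end{enumerate}
Then there are constants $B,C$, depending only on the game and on $m$, such that the following hold for all $\tau\in(0,1)$ and all $(\tau,m)$-runs.
\begin{enumerate}[i)]
\item $\Lambda\le B$, and $x(k)$ converges to an inertial equilibrium $\bar x$.
\item For all $\delta\in(0,1]$,
\[
N(\delta)\le\min\Big\{\frac{B}{\tau\delta},\ C\Big(\frac1\tau\log\frac e\delta\Big)^{d}\Big\}.
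\]
\item Let $z$ be the number of zero entries of $\bar x$. If $z=0$, then $\bar x$ is reached in finitely many iterations. If $z\ge1$, then
\[
\limsup_{\delta\to0}\frac{N(\delta)}{(\log_{1-\tau}\delta)^z}\le\frac1{z!}.
\]
\item If $c_{il}<c_{ij}+c_{jl}$ for all distinct $i,j,l$, then $N(\delta)\le C\tau^{-1}\log\big(e/(\tau\delta)\big)$ for all $\delta\in(0,1]$.
\end{enumerate}
\end{theorem}

The assumptions of Proposition~\ref{prop:old} imply (H2), since $m^\star\ge c_{\min}/L$ when all $L_i=L$. Hypothesis (H2) drops monotonicity, permits individual costs to vanish, and replaces the smallest cost with an average around a cycle. Hypothesis (H1) drops separability and Lipschitz continuity as well, at the price of a step size that is not explicit.

Part iii) shows that the finite termination in Proposition~\ref{prop:old} is the first case of a hierarchy: each action that is empty in the limit costs at most one logarithm. Part iv) applies, for instance, when all switches have the same cost. Applying ii) with $\delta=\min_{k<T}\nu(x(k))$, when this is positive, gives
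\begin{equation}
\label{eq:best}
\min_{k<T}\nu(x(k))\le\exp\big(1-\tau(T/C)^{1/d}\big),\qquad T\ge1.
\end{equation}

\subsection{Tightness of the step size}

An oscillation with two symmetric actions is given in \cite[Rem.~1]{gpol}. The next result extends it to all costs and Lipschitz constants.

\begin{theorem}[The threshold is exact]
\label{thm:step}
Fix costs satisfying the standing assumption, and constants $L_i>0$. If $m^\star<m\le1$, there are separable affine utilities with slopes $-L_i$ that admit a non-constant periodic $(\tau,m)$-run for every $\tau\in(0,m)$.
\end{theorem}

\begin{remark}[Equality in \eqref{eq:mstar} does not suffice]
Let $n=3$, $u_1=-x_1$, $u_2=-x_2$, $u_3=0$, and $c_{ij}=1/2$ for $i\neq j$. With $L_i=1$ we have $m^\star=1/2$. Put $a_k=2^{-k-3}$. Suppose that at iteration $k$ one of the actions $1,2$ holds $1/2+a_k$, the other holds $a_{k+1}$, and action $3$ holds the rest. Only the first of these is envious, and it envies both other actions. Let it send $1/2$ to the second and $a_k-a_{k+2}$ to action $3$. The same description then holds at $k+1$, with actions $1$ and $2$ exchanged. This is a $(1/2,m^\star)$-run that does not converge.
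\end{remark}

\subsection{Tightness of the rate}

\begin{theorem}[The rate is optimal]
\label{thm:lower}
Let $1\le z\le n-1$ and $\sigma\ge2$ be integers. There is a game of depth $d=z$ with polynomial utilities, satisfying the assumptions of Proposition~\ref{prop:old} with $m=1$, with the following property. For any $\tau\in(0,1)$, start from $\mathbf 1/n$ and let every envious action send exactly $\tau x_i(k)$. Then the limit has exactly $z$ zero entries, and
\[
\liminf_{\delta\to0}\frac{N(\delta)}{(\log_{1-\tau}\delta)^z}\ge\frac{(1-1/\sigma)^z}{z!}.
\]
Moreover, for some $C'>0$ and all $k\ge1$, both $\nu(x(k))$ and the distance from $x(k)$ to the set of inertial equilibria are at least $\exp(-C'k^{1/z})$.
\end{theorem}

Thus the exponents in ii), iii) and \eqref{eq:best} cannot be improved. Since $\sigma$ is arbitrary, neither can the constant $1/z!$. In the construction the actions lie on a line, and each one releases mass only once its successor is almost empty. Every release restarts the draining of the actions downstream, as in a system of nested loops.

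\begin{remark}[No rate for the distance to the limit]
\label{rem:slow}
Under the assumptions of Proposition~\ref{prop:old}, with $n=3$ and with $\tau$, $L$ and the costs suitably fixed, $\|x(k)-\bar x\|_1$ can eventually dominate any prescribed sequence tending to zero. This is proved at the end of Appendix~\ref{app:proofs}.
\end{remark}

\section{Extensions}
\label{sec:ext}

\noindent{\bf Nearly separable utilities and unequal steps.}
Let $u_i(x)=\tilde u_i(x_i)+w_i(x)$, where $\tilde u_i$ is continuous and satisfies the one-sided bound in (H2), and $|w_j(x)-w_i(x)|\le\omega$. Let the inflow of action $j$ be at most $m_j$. The conclusions of Theorem~\ref{thm:main} hold if the weights $c_{ij}-\omega-L_jm_j$ have a positive sum around every cycle. Indeed, step 1 of its proof applies to $\tilde u$ with these weights, and the other steps use the step size only through the bound on $\Lambda$.

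\medskip
\noindent{\bf Explicit constants.}
In the setting of Proposition~\ref{prop:old}, let the utilities take values in an interval of length $U$. Step 1 of the proof works with $p=0$ and $\eta=L\varepsilon$. It gives $B=e^{\lambda(U+L\varepsilon)}$ for any $\lambda>0$ with $e^{\lambda L\varepsilon}\ge2(1+\lambda L)$, independently of $n$. If $\|y-x\|_1<c_{\min}/L$ and $j\in\E_i(y)$, then $u_j(x)>u_i(x)$, and this relation is acyclic. Step 3 can therefore use $\rho=c_{\min}/L$ with this graph, and yields
\[
N(\delta)\le\Big(1+\frac{2LB}{c_{\min}}\Big)\sum_{l=1}^{n-1}\binom{n-1}{l}\frac{(\lceil K\rceil+l/\tau)^l}{l!}.
\]

\medskip
\noindent{\bf Bounded outflows.}
In the same setting, suppose that also $\fout_i(k)\le m$ for all $i,k$. Then one can take $B=U/(L\varepsilon)$. To see this, let $\Delta_i=\fin_i-\fout_i$, so that $\Delta_i^2\le m(\fin_i+\fout_i)$. In one iteration $\sum_i\int_0^{x_i}u_i(s)\,ds$ grows by at least
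\[
\sum_i\Big(u_i(x_i)\Delta_i-\frac L2\Delta_i^2\Big)\ge(c_{\min}-Lm)\sum_{i,j}f_{ij}\ge L\varepsilon\sum_{i,j}f_{ij},
\]
while its values on $\Sx$ lie in an interval of length $U$.

\section{Conclusions}

With small steps, the better-response algorithm of \cite{gpol} converges in every cycle-free game. For separable Lipschitz utilities, the worst-case threshold on the step size is a minimum ratio over cycles of actions. In both cases $N(\delta)$ is polylogarithmic, with a worst-case exponent equal to the number of actions unused in the limit. We do not know whether $B$ must be exponential when only inflows are bounded, nor whether the algorithm's convergence has a simple characterization outside the class of cycle-free games.

\appendices
\section{Preliminaries on directed graphs}
\label{app:pre}

The first lemma is the classical existence of shortest-path potentials.

\begin{lemma}
\label{lem:pot}
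Let real weights $a_{ij}$, $i\ne j$, have a non-negative sum around every cycle. Then there is $p\in\R^n$ with $p_j-p_i\le a_{ij}$, and equality holds along every cycle of sum zero. If all cycle sums are positive, there are $p\in\R^n$ and $\eta>0$ with $p_j-p_i\le a_{ij}-\eta$.
\end{lemma}

\begin{proof}
Let $p_j$ be the least weight of a walk ending at $j$, the empty walk included. The minimum exists because deleting a cycle does not raise the weight. Appending an edge gives $p_j\le p_i+a_{ij}$. Around a cycle of sum zero the non-negative slacks add up to zero, so they all vanish. For the last claim, apply the first to $a_{ij}-\eta$, where $\eta$ is the least mean weight of a cycle.
\end{proof}

The second lemma counts iterations while the envy relation stays inside one acyclic graph. For $s\ge0$ and $l\ge1$, define
\[
\psi_0(s)=\min\{1,s/\delta\},\qquad \psi_l(s)=\sum_{r\ge0}\psi_{l-1}(q^rs).
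\]
A vertex of a directed graph is \emph{active} if it has an outgoing edge. An \emph{active path} $\pi$ is a directed path consisting of $|\pi|\ge1$ active vertices, the first of which is denoted $\pi_1$.

\begin{lemma}
\label{lem:count}
For $l\ge1$,
\begin{equation}
\label{eq:psi}
\psi_l(s)\le\frac{s}{\delta\tau^l},\qquad \psi_l(1)\le\frac{(\lceil K\rceil+l/\tau)^l}{l!}.
\end{equation}
Let $H$ be an acyclic graph on the actions. Let $I$ be a finite or infinite interval of iterations of a $(\tau,m)$-run, starting at $k_0$, such that $(i,j)\in H$ whenever $k\in I$ and $j\in\E_i(x(k))$. Then
\begin{equation}
\label{eq:count}
\#\{k\in I:\nu(x(k))\ge\delta\}\le\sum_{\pi\text{ active path}}\psi_{|\pi|}\big(x_{\pi_1}(k_0)\big).
\end{equation}
If $H$ has at most $a$ active vertices and no path with more than $h$ edges, the right-hand side is at most
\begin{equation}
\label{eq:poly}
\sum_{l=1}^{\min\{a,h\}}\binom al\frac{(\lceil K\rceil+l/\tau)^l}{l!}.
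\end{equation}
\end{lemma}

\begin{proof}
1) The first bound in \eqref{eq:psi} follows by induction from $\psi_0(s)\le s/\delta$. For the second, let $A=\lceil K\rceil$, and let $\Gamma$ be a geometric random variable with $\mathbb P(\Gamma\ge t)=q^t$ for $t=0,1,\dots$. For $r\in\mathbb Z_{\ge0}^l$ write $|r|=r_1+\dots+r_l$. Since $\delta=q^K$,
\[
\psi_l(1)=\sum_{r}\min\{1,q^{|r|-K}\}\le\sum_r\mathbb P(|r|\le A+\Gamma)=\mathbb E\binom{A+l+\Gamma}{l}.
\]
The identity $\mathbb E(1+y)^\Gamma=(1-qy/\tau)^{-1}$, valid for small $y$, gives $\mathbb E\binom\Gamma t=(q/\tau)^t$. Using Vandermonde's identity and $t!\le l^t$ for $t\le l$, we obtain
\[
\psi_l(1)\le\sum_{t=0}^l\binom{A+l}{l-t}\Big(\frac q\tau\Big)^t
\le\sum_{t=0}^l\frac{(A+l)^{l-t}}{(l-t)!}\,\frac{(lq/\tau)^t}{t!}
=\frac{(A+l/\tau)^l}{l!}.
\]

2) Each $\psi_l$ is concave, non-decreasing and zero at zero, hence subadditive. Also, $\psi_l(s)-\psi_l(qs)=\psi_{l-1}(s)$. Let $W_i$ be the sum of $\psi_{|\pi|}$ over the active paths starting at $i$, so that $W_i=0$ if $i$ is not active. Deleting the first vertex of each path shows that, for active $i$,
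\[
W_i(s)-W_i(qs)=\psi_0(s)+\sum_{j:(i,j)\in H}W_j(s).
\]
Fix $k\in I$ and write $x=x(k)$. An envious action $i$ is active, and satisfies $x_i-\fout_i\le qx_i$ and $f_{ij}\le x_i$. Hence
\begin{equation}
\label{eq:local}
W_i(x_i-\fout_i)+\sum_jW_j(f_{ij})\le W_i(x_i)-\psi_0(x_i).
\end{equation}
For any other action, the left-hand side equals $W_i(x_i)$. Subadditivity gives $W_j(x_j(k+1))\le W_j(x_j-\fout_j)+\sum_iW_j(f_{ij})$. Summing over $j$ and using \eqref{eq:local},
\[
\sum_jW_j(x_j(k+1))\le\sum_iW_i(x_i)-\sum_{i\text{ envious}}\psi_0(x_i)\le\sum_iW_i(x_i)-\psi_0(\nu(x)).
\]
Since $W_i\ge0$, and $\psi_0(\nu(x))=1$ when $\nu(x)\ge\delta$, telescoping proves \eqref{eq:count}.

3) In an acyclic graph a path is determined by its vertex set. So there are at most $\binom al$ active paths with $l$ vertices. Each extends to a path with $l$ edges, so $l\le h$. Together with \eqref{eq:psi} and $x_i\le1$, this gives \eqref{eq:poly}.
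\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection*{\bf Proof of Theorem~\ref{thm:char}}
\begin{proof}
\emph{(a) implies (b).} Fix $\theta$ as in the definition of a cycle-free game. By uniform continuity there is $r>0$ such that $\|x-y\|_\infty\le r$ implies $|g_{ij}(x)-g_{ij}(y)|<\theta$ for all $i,j$. Put $\epsilon_M=2n\exp(-(M-1)r^2/2)$. Among the infinitely many $M$ with no closed sequence of moves, choose one with
\[
M\ge\max\{2,2/r\},\qquad \epsilon_M\big(1+(M+1)^n\big)<1.
\]
For $y\in\Sx_M$, let $V(y)$ be the largest number of consecutive $(M,\theta)$-moves starting from $y$. No state can repeat, so $0\le V\le(M+1)^n$. Every move lowers $V$ by at least $1$. Define the polynomial
\[
\Phi(x)=-\frac1M\sum_{\alpha\in M\Sx_M}\frac{M!}{\alpha_1!\cdots\alpha_n!}\,x_1^{\alpha_1}\cdots x_n^{\alpha_n}\,V(\alpha/M).
\]
Fix $x\in\Sx$. Let $Y$ be multinomial with $M-1$ trials and probabilities $x$, and put $Z_i=(Y+\be_i)/M$. Termwise differentiation gives $\partial_i\Phi(x)=-\mathbb E\,V(Z_i)$.

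Let $(i,j)\in G(x)$. We have $\|Z_i-Y/(M-1)\|_\infty\le1/M\le r/2$. Hoeffding's inequality \cite{hoeffding} gives $\mathbb P(|Y_l/(M-1)-x_l|>t)\le2e^{-2(M-1)t^2}$ for each $l$ and $t>0$. Hence $\|Z_i-x\|_\infty\le r$ with probability at least $1-\epsilon_M$. On this event $g_{ij}(Z_i)>-\theta$. The $i$th entry of $Z_i$ is positive, so an $(M,\theta)$-move then leads from $Z_i$ to $Z_j$. Therefore
\[
\partial_j\Phi(x)-\partial_i\Phi(x)=\mathbb E\,[V(Z_i)-V(Z_j)]\ge1-\epsilon_M-\epsilon_M(M+1)^n>0.
\]

\emph{(b) implies (c).} Write $D_{ij}=\partial_j\Phi-\partial_i\Phi$. By compactness there are $\theta,\eta>0$ such that $D_{ij}(x)\ge2\eta$ whenever $i\ne j$ and $g_{ij}(x)\ge-\theta$. Choose $m_0\in(0,1]$ such that each $D_{ij}$ varies by at most $\eta$ between states at $\ell_1$ distance at most $2nm_0$.

In a $(\tau,m_0)$-run with perturbed costs, $f_{ij}(k)>0$ implies $g_{ij}(x(k))>-\theta$. Also, $\|x(k+1)-x(k)\|_1\le2nm_0$. By the mean value theorem, for some $\xi$ between these two states,
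\[
\Phi(x(k+1))-\Phi(x(k))=\sum_{i,j}f_{ij}(k)D_{ij}(\xi)\ge\eta\sum_{i,j}f_{ij}(k).
\]
Thus $\Lambda\le(\max_\Sx\Phi-\min_\Sx\Phi)/\eta$.

\emph{(c) implies (a).} Let $M\ge2/m_0$, and suppose that a closed sequence of $(M,\theta)$-moves exists. Repeat it to obtain states $y(0),\dots,y(T)$ with $T>MB$, where move $k$ goes from action $i_k$ to action $j_k$.

Lower all off-diagonal costs by $\theta$. For $\tau\le1/M$, define an execution from $x(0)=y(0)$ as follows. If $k<T$ and $i_k$ envies $j_k$, then $i_k$ sends $\min\{1/M,x_{i_k}(k)\}$ to $j_k$. In all other cases, an envious action $i$ sends $\tau x_i(k)$ to one action that it envies. Every envious action sends at least a fraction $\tau$ of its mass, and inflows are at most $1/M+\tau\le m_0$. So this is a $(\tau,m_0)$-run.

We claim that $x(k)\to y(k)$ as $\tau\to0$, for each $k\le T$. Assume this for some $k<T$. Since $y_{i_k}(k)\ge1/M$ and $g_{i_kj_k}(y(k))>-\theta$, action $i_k$ envies $j_k$ for small $\tau$, and its flow tends to $1/M$. The other flows total at most $\tau$. This proves the claim for $k+1$. It follows that $\liminf_{\tau\to0}\Lambda\ge T/M>B$, contradicting (c). Hence no $M\ge2/m_0$ admits a closed sequence.
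\end{proof}

\subsection*{\bf Proof of Theorem~\ref{thm:main}}
\begin{proof}
We proceed in five steps.

\noindent 1) \emph{The bound on $\Lambda$.} Under (H1) this is Theorem~\ref{thm:char}. Under (H2), the weights $c_{ij}-L_jm$ have a positive sum around every cycle. Lemma~\ref{lem:pot} gives $p$ and $\eta>0$ with $p_j-p_i\le c_{ij}-L_jm-\eta$. Setting $v_i=u_i-p_i$, we get
\begin{equation}
\label{eq:gap}
j\in\E_i(x)\ \Longrightarrow\ v_j(x_j)-L_jm>v_i(x_i)+\eta.
\end{equation}
Let $L=\max_iL_i$, choose $\lambda>0$ with $e^{\lambda\eta}\ge2(1+\lambda L)$, and define
\[
\Psi(x)=\sum_i\int_0^{x_i}e^{-\lambda v_i(s)}\,ds,\qquad \kappa=\frac1{1+\lambda L}.
\]
Fix an iteration $k$. Write $x=x(k)$, $\mu_i=e^{-\lambda v_i(x_i)}$ and $\Delta_i=\fin_i-\fout_i\in[-1,m]$. Let $J_i$ be the change in the $i$th integral.

If $\Delta_i\ge0$, then $v_i\ge v_i(x_i)-L_im$ on $[x_i,x_i+\Delta_i]$, so $J_i\le \mu_ie^{\lambda L_im}\Delta_i$. If $\Delta_i<0$, then $v_i(x_i-t)\le v_i(x_i)+Lt$ for $0\le t\le|\Delta_i|$, so
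\[
J_i\le-\mu_i\int_0^{|\Delta_i|}e^{-\lambda Lt}\,dt\le-\frac{\mu_i|\Delta_i|}{1+\lambda L|\Delta_i|}\le \mu_i\kappa\Delta_i.
\]
Here we used $1-e^{-y}\ge y/(1+y)$ for $y\ge0$. Since $\kappa\le1\le e^{\lambda L_im}$, in both cases
\[
J_i\le \mu_i\big(e^{\lambda L_im}\fin_i-\kappa\fout_i\big).
\]
By \eqref{eq:gap}, $\mu_je^{\lambda L_jm}\le e^{-\lambda\eta}\mu_i$ whenever $f_{ij}>0$. As $\kappa\ge2e^{-\lambda\eta}$,
\[
\Psi(x(k+1))-\Psi(x(k))\le\sum_{i,j}f_{ij}\big(\mu_je^{\lambda L_jm}-\kappa \mu_i\big)\le-e^{-\lambda\eta}\sum_{i,j}f_{ij}\mu_i.
\]
Let all $v_i$ take values in $[v_-,v_+]$. Then $0\le\Psi\le e^{-\lambda v_-}$ and $\mu_i\ge e^{-\lambda v_+}$. Summing over $k$ gives $\Lambda\le B:=e^{\lambda(v_+-v_-+\eta)}$.

\smallskip
\noindent 2) \emph{Part i).} Since $\sum_k\|x(k+1)-x(k)\|_1\le2B$, the run has a limit $\bar x\in\Sx$. Let $\bar x_i>0$. Then $\fout_i(k)\to0$, while $\tau x_i(k)\to\tau\bar x_i>0$. So, for all large $k$, action $i$ has positive mass and is not envious. By continuity $g_{ij}(\bar x)\le0$ for all $j$. Thus $\bar x$ is an inertial equilibrium.

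\smallskip
\noindent 3) \emph{Part ii).} An iteration with $\nu\ge\delta$ switches a mass of at least $\tau\delta$, so $N(\delta)\le B/(\tau\delta)$.

For $x\in\Sx$, let $\mathcal O_x$ be the set of $y\in\Sx$ such that $g_{ij}(y)g_{ij}(x)>0$ for all pairs with $g_{ij}(x)\ne0$. This is a relatively open neighbourhood of $x$, and $G(y)\subseteq G(x)$ for $y\in\mathcal O_x$. By the Lebesgue number lemma there is $\rho>0$, depending only on the game, such that every open $\ell_1$ ball of radius $\rho$ in $\Sx$ lies in some $\mathcal O_x$.

Divide the iterations into consecutive \emph{phases}. A phase ends with the first iteration at which the mass switched during that phase reaches $\rho/2$. There are at most $1+2B/\rho$ phases, the last of which is infinite. If $k$ belongs to the phase starting at $k_0$, then $\|x(k)-x(k_0)\|_1<\rho$. So all states of a phase lie in one set $\mathcal O_x$, and Lemma~\ref{lem:count} applies with $H=G(x)$, $a=n-1$ and $h=d$. Since $\lceil K\rceil+l/\tau\le(l+1)\tau^{-1}\log(e/\delta)$, summing \eqref{eq:poly} over the phases proves ii) with
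\[
C=\Big(1+\frac{2B}\rho\Big)\sum_{l=1}^d\binom{n-1}l\frac{(l+1)^l}{l!}.
\]

\smallskip
\noindent 4) \emph{Part iii).} By step 2 there is $k_0$, independent of $\delta$, such that for $k\ge k_0$ we have $x(k)\in\mathcal O_{\bar x}$ and no action with $\bar x_i>0$ is envious. If $z=0$, the run is constant from $k_0$ on. Otherwise, let $H$ consist of the edges $(i,j)$ of $G(\bar x)$ with $\bar x_i=0$. It has at most $z$ active vertices, so Lemma~\ref{lem:count} gives
\[
N(\delta)\le k_0+\sum_{l=1}^z\binom zl\frac{(\lceil K\rceil+l/\tau)^l}{l!}=\frac{K^z}{z!}+O(K^{z-1}).
\]

\smallskip
\noindent 5) \emph{Part iv).} Consider a phase whose states lie in $\mathcal O_x$. Let $h_i$ be the number of edges of a longest path from $i$ in $G(x)$, and let $\mathcal D=\{i:h_i\ge2\}$. For $i\in\mathcal D$ there is a path $i\to j\to l$ in $G(x)$, and
\[
g_{il}(x)=g_{ij}(x)+g_{jl}(x)+c_{ij}+c_{jl}-c_{il}>0.
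\]
So, throughout the phase, $i$ is envious whenever it has positive mass.

Put $R(k)=\sum_{i\in\mathcal D}2^{h_i}x_i(k)\le2^n$. Every edge of $G(x)$ lowers $h$, and no edge enters $\mathcal D$ from outside. Hence $R(k+1)\le(1-\tau/2)R(k)$ during the phase. After $\lceil(2/\tau)\log(2^n/(\delta\tau^n))\rceil$ iterations, either the phase has ended or $x_i(k)\le\delta\tau^n$ for all $i\in\mathcal D$.

In the latter case apply \eqref{eq:count} to the rest of the phase. By \eqref{eq:psi}, each of the at most $2^n$ active paths starting in $\mathcal D$ contributes at most $1$. Every other active path is a single vertex and contributes at most $\lceil K\rceil+1/\tau$. Summing over the phases and enlarging $C$ proves iv).
\end{proof}

\subsection*{\bf Proof of Theorem~\ref{thm:step}}
\begin{proof}
Let $\mathcal C$ attain the minimum in \eqref{eq:mstar}. The weights $c_{ij}-L_im^\star$ have a non-negative sum around every cycle, and sum zero around $\mathcal C$. By Lemma~\ref{lem:pot} there is $p$ with $p_j-p_i\le c_{ij}-L_im^\star$, with equality on $\mathcal C$. Put $b=(1-m)/n$ and $u_i(s)=p_i-L_i(s-b)$.

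Let $(i,j)\in\mathcal C$ and $x=b\mathbf 1+m\be_i$. For $l\ne i$ and $l'\ne l$ we have $g_{ll'}(x)\le p_{l'}-p_l-c_{ll'}\le0$, so $l$ is not envious. On the other hand, $g_{ij}(x)=L_i(m-m^\star)>0$. Action $i$ may therefore send the mass $m\ge\tau x_i$ to $j$, which leads to $b\mathbf 1+m\be_j$. Continuing around $\mathcal C$ gives the periodic run.
\end{proof}

\subsection*{\bf Proof of Theorem~\ref{thm:lower}}
\begin{proof}
1) \emph{The game.} Let $L=\sigma^{z-1}$. Put $\varphi_i(s)=s^{\sigma^{z-i}}$ for $i\le z$, and $\varphi_i=0$ for $i>z$. Define
\begin{equation}
\label{eq:game}
u_i(s)=2L\min\{i,z+1\}-\varphi_i(s),\qquad c_{ij}=2L(i-j)^2.
\end{equation}
The utilities are non-increasing and $L$-Lipschitz on $[0,1]$, and $c_{\min}=2L$. So the assumptions of Proposition~\ref{prop:old} hold with $m=\varepsilon=1$.

If $i>z$, then $g_{ij}<0$ for all $j\ne i$. If $i\le z$ and $t=j-i\notin\{0,1\}$, then $g_{ij}\le2L(t-t^2)+1\le1-4L<0$. Finally, $g_{i,i+1}(x)=\varphi_i(x_i)-\varphi_{i+1}(x_{i+1})$ for $i\le z$. Thus $G(x)$ is contained in the path $1\to\dots\to z+1$, with equality when $x_1=\dots=x_z=0$. In particular $d=z$.

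Action $z$ is envious if and only if $x_z>0$. An action $i<z$ is envious if and only if $x_{i+1}<x_i^\sigma$. By downward induction, the inertial equilibria are the states with $x_1=\dots=x_z=0$.

Along the run all masses stay positive, so action $z$ is always envious. The run converges to an equilibrium by Theorem~\ref{thm:main}, and the actions $i>z$ never lose mass. So the limit has exactly $z$ zero entries.

\smallskip
\noindent 2) \emph{A recursive count.} Put $a_i(k)=\log_qx_i(k)$ and $\beta=1+\log_q\tau>1$, and fix $K>0$. We prove the following by induction on $h=z-i+1\in\{1,\dots,z\}$.

\emph{Claim.} Let $\alpha\ge K/\sigma$ and $k\le k'$. Suppose that action $i$ receives no mass at the iterations in $[k,k')$, that $a_i(k)\le\alpha$, and that $a_i(k')\ge K$. Then at least $(K-\alpha-h\beta)_+^h/h!$ iterations in $[k,k')$ have $a_z<K$.

For $h=1$, the value $a_z$ grows by exactly $1$ at each iteration of the interval. So at least $(K-\alpha)_+$ of them have $a_z<K$.

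Let $h\ge2$. During the interval, $a_i$ grows by $1$ when $i$ sends mass and is otherwise constant. Hence, for each integer $r\ge0$ with $\alpha+r+1\le K$, there is exactly one $k_r\in[k,k')$ at which $i$ sends mass and $a_i(k_r)\in[\alpha+r,\alpha+r+1)$.

If $\alpha+r+2\le K$, then $k_r$ and $k_{r+1}$ are consecutive sending times of $i$. So action $i+1$ receives nothing in $[k_r+1,k_{r+1})$. Since $x_{i+1}(k_r+1)\ge\tau x_i(k_r)$, and since $i$ is envious at $k_{r+1}$,
\[
a_{i+1}(k_r+1)\le\alpha+r+\beta,\qquad a_{i+1}(k_{r+1})>\sigma a_i(k_{r+1})\ge\sigma\alpha\ge K.
\]
The induction hypothesis, with $\alpha+r+\beta$ in place of $\alpha$, gives at least $(K-\alpha-h\beta-r)_+^{h-1}/(h-1)!$ iterations with $a_z<K$ in this subinterval. This expression vanishes when $\alpha+r+2>K$, because $h\beta>2$. The subintervals are disjoint, so the total is at least
\[
\sum_{r\ge0}\frac{(K-\alpha-h\beta-r)_+^{h-1}}{(h-1)!}\ge\int_0^\infty\frac{(K-\alpha-h\beta-t)_+^{h-1}}{(h-1)!}\,dt=\frac{(K-\alpha-h\beta)_+^h}{h!}.
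\]
This proves the claim.

\smallskip
\noindent 3) \emph{Conclusion.} Action $1$ never receives mass, and $a_1(k)\to\infty$. Let $K\ge\sigma a_1(0)$, and let $k'$ satisfy $a_1(k')\ge K$. Apply the claim with $i=1$, $k=0$ and $\alpha=K/\sigma$. Since $a_z<K$ implies $\nu\ge x_z>q^K$,
\begin{equation}
\label{eq:low}
\min\{N(q^K),k'\}\ge\frac{\big((1-1/\sigma)K-z\beta\big)_+^z}{z!}.
\end{equation}
Letting $K\to\infty$ proves the bound on $N$.

Next, whenever $a_1(k)\ge\sigma a_1(0)$, take $K=a_1(k)$ and $k'=k$ in \eqref{eq:low}. This shows that, for all $k$,
\[
a_1(k)\le\max\big\{\sigma a_1(0),\ 2z\beta+2(z!\,k)^{1/z}\big\}.
\]
So $x_1(k)\ge\exp(-C''k^{1/z})$ for some $C''>0$ and all $k\ge1$. The distance to the equilibrium set is at least $x_1(k)$. If $i\le z$ is the first envious action, then $x_{l+1}(k)\ge x_l(k)^\sigma$ for all $l<i$. Hence $\nu(x(k))\ge x_i(k)\ge x_1(k)^{\sigma^{z-1}}$, and we may take $C'=\sigma^{z-1}C''$.
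\end{proof}

\subsection*{\bf Proof of Remark~\ref{rem:slow}}
\begin{proof}
Fix $\tau\in(0,1)$ and a sequence $b_k\to0$. Choose integers $0\le T_0<T_1<\cdots$ such that $b_k\le q^{r+1}/3$ for all $k>T_r$. Use \eqref{eq:game} with $n=3$, $z=2$, $L=1/\tau$, $\varphi_2(s)=s$, $\varphi_3=0$, and the following $\varphi_1$. Set $\varphi_1(0)=0$ and $\varphi_1(q^r/3)=q^{T_r}/3$ for $r\ge0$, interpolate linearly, and keep $\varphi_1$ constant on $[1/3,1]$. This function is non-decreasing, and it is $L$-Lipschitz because $T_r\ge r$.

Start from $\mathbf 1/3$ and let each envious action send exactly $\tau x_i$. As in the previous proof, action $1$ receives no mass and is envious if and only if $x_2<\varphi_1(x_1)$, and $\bar x_1=0$. Since $x_2(k)\ge q^k/3$, action $1$ cannot leave the value $q^r/3$ at any iteration $k\le T_r$. Therefore $x_1(k)\ge q^{r+1}/3\ge b_k$ for $T_r<k\le T_{r+1}$. Hence $\|x(k)-\bar x\|_1\ge b_k$ for all $k>T_0$.
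\end{proof}

\end{document}
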